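\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\cyc}{\mathscr{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of Dubach's formulas\\ for the number of cycles in random commutators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dubach used Gaussian random matrices to compute the generating function of the number of cycles of $[\sigma,\tau]=\sigma\tau\sigma^{-1}\tau^{-1}$, where $\sigma$ is a uniform permutation and $\tau$ consists of two cycles of equal length. We give a short, self-contained proof that needs neither random matrices nor characters. It rests on two operations: erasing a point of a permutation, and multiplying by a transposition. The case where $\tau$ is a single cycle is obtained along the way, and a standard recursion gives Dubach's remaining case, where $\tau$ is a fixed-point-free involution.
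\end{abstract}

\section{Random permutations}

\subsection{General introduction}

Write $\cyc(\pi)$ for the number of cycles of a permutation $\pi$, and set
\[
F_n^+(t)=t(t+1)\cdots(t+n-1),\qquad F_n^-(t)=t(t-1)\cdots(t-n+1).
\]
Building a permutation by inserting one point at a time, and recalling that $\pi\in\Sym_n$ has sign $(-1)^{n-\cyc(\pi)}$, one finds the classical identities
\begin{equation}\label{uniform}
\sum_{\pi\in\Sym_n}t^{\cyc(\pi)}=F_n^+(t),\qquad
\sum_{\pi\in\Sym_n}\operatorname{sgn}(\pi)\,t^{\cyc(\pi)}=F_n^-(t).
\end{equation}
Dubach \cite{Dubach} proved analogous formulas for the commutator $[\sigma,\tau]=\sigma\tau\sigma^{-1}\tau^{-1}$, with $\sigma$ uniform, for three families of fixed permutations $\tau$. His main new result concerns two cycles of equal length. The case of one cycle is due to Zagier \cite{Zagier} and Stanley \cite{Stanley}, and already has combinatorial proofs \cite{CMS,FV}. Bai and Chen \cite{BC} have since treated the cycle type $(2,n-2)$ by means of characters.

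Dubach's proof for two cycles of length $M$ has three stages.\footnote{We refer throughout to the first arXiv version of \cite{Dubach}.} A genus expansion identifies the value of the generating function at $t=N$ with a moment of an $N\times N$ complex Gaussian matrix. For $N\le M$, this moment is computed from a theorem on the independence of high powers of the eigenvalues \cite{HKPV}, which is applicable because of Ginibre's formula for their joint density \cite{Ginibre}. The polynomial is then reconstructed from these few values and its parity.

The proof below is a finite algebraic calculation and quotes no outside theorem. We show directly that the value at $t=N$ is the normalized squared norm of an explicit polynomial in $N$ variables (Lemma~\ref{lem:key}). For every $N\ge 2M$ this polynomial is visibly a sum of orthogonal determinants, and Pythagoras' theorem gives the answer. The identity of Lemma~\ref{lem:key} is known in other forms, and the operators in its proof are classical; Remark~\ref{rem:credit} gives the sources. Our contribution is the short route through them.

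\subsection{Results}

The following are Theorems 2, 3 and 4 of \cite{Dubach}. In each of them $M\ge1$ is arbitrary, and $\sigma$ is uniform in the symmetric group containing $\tau$.

\begin{theorem}\label{thm:one}
If $\tau\in\Sym_M$ is an $M$-cycle, then
\begin{equation}\label{one}
\E\bigl(t^{\cyc([\sigma,\tau])}\bigr)
=\frac1{M!}\sum_{j=0}^{M-1}F_M^+(t-j)
=\frac{F_{M+1}^+(t)-F_{M+1}^-(t)}{(M+1)!}.
\end{equation}
Thus $\cyc([\sigma,\tau])$ has the law of the number of cycles of a uniform odd element of $\Sym_{M+1}$.
\end{theorem}

We obtain the main theorem in the short form \eqref{two-short}. Dubach's form is \eqref{two-long}.

\begin{theorem}\label{thm:two}
If $\tau\in\Sym_{2M}$ is a product of two disjoint $M$-cycles, then
\begin{equation}\label{two-short}
(2M)!\;\E\bigl(t^{\cyc([\sigma,\tau])}\bigr)
=\sum_{j=0}^{2M-1}F_{2M}^+(t-j)+4\sum_{0\le i<j<M}F_M^+(t-i)\,F_M^+(t-j).
\end{equation}
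Equivalently,
\begin{multline}\label{two-long}
\E\bigl(t^{\cyc([\sigma,\tau])}\bigr)
=\frac{F_{2M+1}^+(t)-F_{2M+1}^-(t)}{(2M+1)!}
+\frac{2}{(2M)!}\left(\frac{F_{M+1}^+(t)-F_{M+1}^-(t)}{M+1}\right)^2\\
-\frac{2}{(2M)!}\bigl(Q(t)+Q(-t)\bigr),
\end{multline}
where
\[
Q(t)=\sum_{k=0}^M(-1)^k\frac{k!}{2M-k+1}\binom Mk^2F_{2M-k+1}^+(t).
\]
\end{theorem}

\begin{theorem}\label{thm:trans}
If $\tau\in\Sym_{2M}$ is a product of $M$ disjoint transpositions, then
\begin{equation}\label{trans}
\E\bigl(t^{\cyc([\sigma,\tau])}\bigr)
=\prod_{k=1}^M\frac{t^2+2k-2}{2k-1}
=\frac{4^MM!}{(2M)!}\,F_M^+(t^2/2).
\end{equation}
Thus $\frac12\cyc([\sigma,\tau])$ has the law of a sum of independent Bernoulli variables with parameters $1,\frac13,\dots,\frac1{2M-1}$.
\end{theorem}

The statement in \cite{Dubach} has $2^M$ in place of $4^M$. Setting $t=1$ shows that this is a misprint, and the proof given there arrives at the same product as \eqref{trans}.

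\subsection{First elementary facts}

The two sums below serve only to put our formulas in Dubach's form.

\begin{fact}\label{fact:sums}
For every $M\ge1$,
\[
\sum_{j=0}^{M-1}F_M^+(t-j)=\frac{F_{M+1}^+(t)-F_{M+1}^-(t)}{M+1},
\qquad
\sum_{j=0}^{M-1}F_M^+(t-j)^2=Q(t)+Q(-t).
\]
\end{fact}

\begin{proof}
The first sum telescopes, because
\begin{equation}\label{diff}
F_{m+1}^+(t)-F_{m+1}^+(t-1)=(m+1)F_m^+(t)
\end{equation}
and $F_{M+1}^+(t-M)=F_{M+1}^-(t)$.

For the second we begin as in \cite{Dubach}. Counting pairs of injections from an $M$-set to a $t$-set by the number $k$ of points common to their images gives
\[
F_M^-(t)^2=\sum_{k=0}^M k!\binom Mk^2F_{2M-k}^-(t).
\]
Replace $t$ by $-t$ in this polynomial identity and use \eqref{diff}: we get $Q(t)-Q(t-1)=F_M^+(t)^2$. Also $Q(0)=0$. Hence, for integers $N\ge M$,
\[
Q(N)=\sum_{k=1}^NF_M^+(k)^2,\qquad
Q(-N)=-\sum_{k=1-N}^{0}F_M^+(k)^2=-\sum_{k=1}^{N-M}F_M^+(k)^2.
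\]
The last step holds because $F_M^+$ vanishes at $1-M,\dots,0$ and $F_M^+(1-M-k)=\pm F_M^+(k)$. Adding the two expressions proves the claim at each such $N$, hence identically.
\end{proof}

\section{Vandermonde determinants}

Fix $N\ge1$. Give $\R[x_1,\dots,x_N]$ the inner product for which the monomials are orthogonal and
\[
\|x_1^{a_1}\cdots x_N^{a_N}\|^2=a_1!\cdots a_N!.
\]
Multiplication by $x_i$ is then adjoint to $\partial_i=\partial/\partial x_i$. Let $\Delta=\prod_{i<j}(x_i-x_j)$.

Let $\Lambda=\R[p_1,p_2,\dots]$ be a polynomial ring in independent variables, graded by $\deg p_k=k$. For a permutation $\tau$ with cycle lengths $k_1,\dots,k_r$, put $p_\tau=p_{k_1}\cdots p_{k_r}$. For $f\in\Lambda$, the product $\Delta f$ is understood after the substitution $p_k=x_1^k+\dots+x_N^k$. Accordingly we set $p_0=N$.

\begin{lemma}\label{lem:key}
For all $n\ge0$ and $\tau,\rho\in\Sym_n$,
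\begin{equation}\label{key}
\sum_{\sigma\in\Sym_n}N^{\cyc(\sigma\tau\sigma^{-1}\rho)}
=\frac{\langle\Delta p_\tau,\Delta p_\rho\rangle}{\|\Delta\|^2}.
\end{equation}
In particular, taking $\rho=\tau^{-1}$, we have $n!\;\E\bigl(N^{\cyc([\sigma,\tau])}\bigr)=\|\Delta p_\tau\|^2/\|\Delta\|^2$.
\end{lemma}

\begin{proof}
Each side depends only on the cycle types of $\tau$ and $\rho$. So the left and right sides define bilinear forms $L$ and $R$ on $\Lambda$, with elements of different degrees orthogonal and $L(1,1)=R(1,1)=1$. We exhibit two operators that have the same adjoints for both forms, and then show that they generate $\Lambda$ from $1$.

\medskip\noindent
\emph{Step 1: erasing a point.} Let $D$ be the derivation of $\Lambda$ with $Dp_k=kp_{k-1}$. We claim that
\[
L(p_1f,g)=L(f,Dg),\qquad R(p_1f,g)=R(f,Dg).
\]
For $R$, note that $\sum_ix_i$ is adjoint to $\sum_i\partial_i$, which kills $\Delta$ and sends $p_k$ to $kp_{k-1}$.

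For $L$, let $\rho\in\Sym_n$, and regard $\tau\in\Sym_{n-1}$ as fixing $n$. Group the $\sigma\in\Sym_n$ according to $a=\sigma(n)$, and let $\rho_a$ be $\rho$ with $a$ erased from its cycle. Since $\sigma\tau\sigma^{-1}$ fixes $a$, erasing $a$ from both $\sigma\tau\sigma^{-1}$ and $\rho$ just erases it from their product. The product loses one cycle if $\rho(a)=a$, and none otherwise. Thus
\[
L(p_1p_\tau,p_\rho)=\sum_{a=1}^nN^{\mathbf 1_{\rho(a)=a}}\,L(p_\tau,p_{\rho_a})=L(p_\tau,Dp_\rho).
\]

\medskip\noindent
\emph{Step 2: multiplying by a transposition.} Let $Wp_\tau=\sum_{a\ne b}p_{(a\,b)\tau}$, the sum being over ordered pairs. A transposition either joins two cycles or cuts one in two, so
\begin{equation}\label{W}
W=\sum_{k,l\ge1}kl\,p_{k+l}\frac{\partial^2}{\partial p_k\partial p_l}
+\sum_{k\ge1}k\sum_{r=1}^{k-1}p_rp_{k-r}\frac{\partial}{\partial p_k}.
\end{equation}
We claim that $W$ is self-adjoint for both forms. Conjugation permutes the transpositions and preserves $\cyc$, so $L(Wp_\tau,p_\rho)$ and $L(p_\tau,Wp_\rho)$ both equal $\sum_\sigma\sum_{a\ne b}N^{\cyc(\sigma\tau\sigma^{-1}(a\,b)\rho)}$.

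For $R$, consider the self-adjoint operator $H=\sum_ix_i^2\partial_i^2$. All monomials of $\Delta$ have the same exponents up to order, so $H\Delta=c\Delta$ for a constant $c$. Since $\partial_i\Delta=\Delta\sum_{j\ne i}(x_i-x_j)^{-1}$, the product and chain rules give
\[
\frac{H(\Delta f)}{\Delta}
=cf+\sum_{k,l\ge1}kl\,p_{k+l}\frac{\partial^2f}{\partial p_k\partial p_l}
+\sum_{k\ge1}k\Bigl[(k-1)p_k+\sum_{i\ne j}\frac{2x_i^{k+1}}{x_i-x_j}\Bigr]\frac{\partial f}{\partial p_k}.
\]
Now
\[
\sum_{i\ne j}\frac{2x_i^{k+1}}{x_i-x_j}
=\sum_{i\ne j}\frac{x_i^{k+1}-x_j^{k+1}}{x_i-x_j}
=\sum_{r=0}^k(p_rp_{k-r}-p_k),
\]
so the bracket equals $\sum_{r=1}^{k-1}p_rp_{k-r}+2(N-1)p_k$. Comparing with \eqref{W}, we find for $f$ homogeneous of degree $n$ that
\[
H(\Delta f)=\Delta\,Wf+\bigl(c+2(N-1)n\bigr)\Delta f.
\]
As $W$ preserves degrees, it is therefore self-adjoint for $R$.

\medskip\noindent
\emph{Step 3: these two operations suffice.} Let $I$ be the space of all $f\in\Lambda$ such that $L(f,g)=R(f,g)$ for every $g$. It contains $1$. By Steps 1 and 2, it is stable under multiplication by $p_1$ and under $W$. Hence it is stable under the operator
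\[
U=\tfrac12(W\circ p_1-p_1\circ W)=\sum_{k\ge1}k\,p_{k+1}\frac{\partial}{\partial p_k}.
\]
Since $U\circ p_k-p_k\circ U=k\,p_{k+1}$, induction on $k$ shows that $I$ is stable under multiplication by every $p_k$. So $I=\Lambda$.
\end{proof}

\begin{remark}\label{rem:credit}
The last assertion of Lemma~\ref{lem:key} is what one obtains by combining \cite[Lemma~9]{Dubach} with Ginibre's density \cite{Ginibre}. Identity \eqref{key} can also be derived from the character theory of $\Sym_n$, and physicists know it as the free-fermion description of the complex matrix model; see \cite{CJR}. The operator $W$ is the cut-and-join operator studied by Goulden \cite{Goulden}, and its relation with $H$ is classical. Treating one second-order operator by hand and reaching the others through commutators is an idea of Harish-Chandra \cite{HC}. For a similar use of $p_1$ and $W$ as generators, see Lehn and Sorger \cite{LS}. Finally, the expansions \eqref{exp-one} and \eqref{exp-two} below are instances of the Murnaghan--Nakayama rule, which we check by hand.
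\end{remark}

To compute the norms, let $A(a)=\det(x_i^{a_j})_{1\le i\le N,\ 0\le j<N}$ for a vector $a=(a_0,\dots,a_{N-1})$ of nonnegative integers, and let $e_0,\dots,e_{N-1}$ be the unit vectors. Expanding the determinant into monomials shows the following.
\begin{enumerate}
\item[(a)] $A(a)$ changes sign when two entries of $a$ are swapped, and vanishes if two are equal.
\item[(b)] $p_mA(a)=\sum_jA(a+me_j)$.
\item[(c)] If the entries of $a$ are distinct, then $\|A(a)\|^2=N!\prod_ja_j!$. Determinants with different sets of exponents are orthogonal.
\end{enumerate}
We have $\Delta=A(\delta)$ with $\delta_j=N-1-j$, and
\begin{equation}\label{ratio}
(\delta_j+m)!/\delta_j!=F_m^+(N-j).
\end{equation}

\subsection{Proof of Theorem \ref{thm:one}: one large cycle}

Let $N\ge M$. If $j\ge M$, then $\delta_j+M=\delta_{j-M}$ is already an entry of $\delta$. So (a) and (b) give
\begin{equation}\label{exp-one}
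\Delta p_M=\sum_{j=0}^{M-1}A(\delta+Me_j).
\end{equation}
By Lemma~\ref{lem:key}, (c) and \eqref{ratio},
\[
M!\;\E\bigl(N^{\cyc([\sigma,\tau])}\bigr)=\sum_{j=0}^{M-1}F_M^+(N-j).
\]
Both sides are polynomials in $N$, which proves the first equality in \eqref{one}. The second is Fact~\ref{fact:sums}. The statement about odd permutations follows by subtracting the two identities \eqref{uniform} with $n=M+1$. \qed

\subsection{Proof of Theorem \ref{thm:two}: two large cycles}

Let $N\ge2M$ and multiply \eqref{exp-one} by $p_M$ once more. We can add $M$ to entry $i$ of $\delta+Me_j$ without creating a repeated entry in exactly three cases.
\begin{itemize}
\item If $i=j$, we get $A(\delta+2Me_j)$.
\item If $i=j+M$, entry $i$ takes the vacated value $\delta_j$. Swapping entries $i$ and $j$, we get $-A(\delta+2Me_{j+M})$.
\item If $i<M$ and $i\ne j$, we get $A(\delta+Me_i+Me_j)$. Each unordered pair $\{i,j\}$ arises twice.
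\end{itemize}
Therefore
\begin{equation}\label{exp-two}
\Delta p_M^2=\sum_{j=0}^{M-1}A(\delta+2Me_j)-\sum_{j=M}^{2M-1}A(\delta+2Me_j)
+2\sum_{0\le i<j<M}A(\delta+Me_i+Me_j).
\end{equation}
Each of these determinants has distinct exponents. They are orthogonal, since each omits a different subset of $\{0,\dots,N-1\}$, namely $\{\delta_j\}$ or $\{\delta_i,\delta_j\}$. Taking squared norms, Lemma~\ref{lem:key}, (c) and \eqref{ratio} give \eqref{two-short} at $t=N$. This holds for all $N\ge2M$, hence identically in $t$.

To obtain \eqref{two-long}, put $h_j=F_M^+(t-j)$ for $0\le j<M$, write
\[
4\sum_{i<j}h_ih_j=2\Bigl(\sum_jh_j\Bigr)^2-2\sum_jh_j^2,
\]
and apply Fact~\ref{fact:sums} to these two sums and to the first sum in \eqref{two-short}. \qed

\medskip
For example, when $M=2$ the right side of \eqref{two-short} is $8t^4+16t^2$. Indeed, the commutator is then the identity with probability $1/3$, and a double transposition otherwise.

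\begin{remark}
The same argument handles $\tau\in\Sym_{k+l}$ with two cycles of lengths $k<l$. For $N\ge k+l$, multiplying the expansion \eqref{exp-one} of $\Delta p_l$ by $p_k$ gives
\[
\Delta p_kp_l=\sum_{j=0}^{l-1}A(\delta+(k+l)e_j)-\sum_{j=k}^{k+l-1}A(\delta+(k+l)e_j)
+\sum_{(i,j)\in J}A(\delta+ke_i+le_j),
\]
where $J=\{(i,j):0\le i<k,\ 0\le j<l,\ j-i\notin\{0,l-k\}\}$. The terms with $k\le j<l$ in the first two sums cancel, and all the remaining terms are orthogonal. Hence
\[
(k+l)!\;\E\bigl(t^{\cyc([\sigma,\tau])}\bigr)
=\sum_{j=0}^{k-1}\bigl(F_{k+l}^+(t-j)+F_{k+l}^+(t-l-j)\bigr)
+\sum_{(i,j)\in J}F_k^+(t-i)F_l^+(t-j).
\]
For $(k,l)=(2,3)$ the right side is $6(t^5+13t^3+6t)$, in agreement with the example following \cite[Theorem 3.15]{BC}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:trans}: product of many transpositions}

Here the standard recursion for the loops formed by two perfect matchings is enough. We may take $\tau=(1\,2)\cdots(2M-1\ \,2M)$. Then $[\sigma,\tau]=\nu\tau$, where $\nu=\sigma\tau\sigma^{-1}$ is a uniform perfect matching of $\{1,\dots,2M\}$. The edges of $\nu$ and $\tau$ together form disjoint alternating loops. The permutation $\nu\tau$ moves each point two steps along its loop, so every loop yields exactly two cycles.

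Each $\nu$ arises exactly once from a matching $\nu'$ of $\{1,\dots,2M-2\}$, by one of $2M-1$ moves. One move adds the edge $\{2M-1,2M\}$ and creates a new loop. The others choose $a\le2M-2$ and replace the edge $\{a,\nu'(a)\}$ by $\{a,2M-1\}$ and $\{2M,\nu'(a)\}$, which only lengthens a loop. So passing from $M-1$ to $M$ multiplies the generating function by $(t^2+2M-2)/(2M-1)$. This factor is the generating function of twice a Bernoulli variable with parameter $1/(2M-1)$. The theorem follows by induction, since $1\cdot3\cdots(2M-1)=(2M)!/(2^MM!)$. \qed

\end{document}
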